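# Input Design for Unknown Objectives: When Is a Ban Dominated?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A restriction on an algorithm's inputs binds all users of those inputs, whose objectives the regulator may not know. In the fairness-accuracy model of Liang, Lu and Mu (2022), we ask whether a single garbling of the inputs can improve on a ban for every loss function, raising neither group's error and never widening the gap between them. We characterize such garblings by a continuity equation on the space of beliefs. We then give a necessary and sufficient condition for an informative one to exist, in terms of the imaginary eigenvalues of a matrix pencil. For binary types, apart from one boundary case, the condition can be read from the feasible error set of a single loss function. Although covariates, types and actions are finite, there are open sets of populations in which a continuous score improves on the ban and no finite system of grades does. The difference can be that between almost perfect prediction and no information. It disappears when the regulator can condition on group identity.

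## 1 Introduction

A credit score is read by lenders, landlords and insurers. They all care about the same risk, but they attach different costs to the two ways of misjudging it. A regulator who decides what may enter the score makes one decision for all of them.

Liang, Lu and Mu (2022) study this kind of regulation for one user with a known loss function. A designer garbles the available covariates, and an agent who cares only about accuracy acts on the garbled signal. The designer wants low errors for two groups and a small gap between them. Two messages are enough for her, because she can simply recommend an action. But a recommendation that treats the groups evenly under one loss function may treat them very unevenly under another.

We ask what the designer can do without knowing the loss function. She can always ban the covariates. Call a garbling *safe* if, relative to the ban, it raises neither group's error and does not widen the gap, whatever the agent's loss. An informative safe garbling *dominates the ban*: adopting it requires no view on the agent's objective, and none on how to weigh fairness against accuracy. When does such a garbling exist?

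The natural candidate is a score that satisfies equalized odds. If the groups have equal base rates, such scores are safe, and we show that they are the only safe scores with finitely many values. Continuous scores behave differently. Consider a test that is correct whenever it gives a result, and is inconclusive for 2% of the population. Suppose the inconclusive cases are the low types of one group and the high types of the other. We show that every safe garbling with finitely many messages is uninformative, so the misclassification rate is 50%. Yet there is a safe continuous score with a misclassification rate of 1%, the same as the unregulated test (Example 2).

Our first result explains this. A score is safe exactly when the groups' calibration errors form a flow that carries one group's score distribution to the other's (Theorem 1). A finite set of scores cannot support a nonzero flow, but a continuum can. A score can therefore be safe even though it overstates every member of one group and understates every member of the other.

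Our main result determines when the ban is dominated, for arbitrary finite covariates and types and arbitrary base rates (Theorem 2). There are two requirements. The covariates must allow the designer to select a subpopulation in which both groups have the type distribution of the whole population. On the covariate values used in that selection, a matrix pencil built from the two groups' distributions must have imaginary eigenvalues. Finite garblings can use only the eigenvalue zero, while continuous scores can use the others.

The theorem has three consequences. For binary types, it is enough, apart from one boundary case, to examine the agent who is indifferent under the ban (Corollary 1). For generic populations, the first requirement implies the second, and there are open sets of populations in which no finite garbling dominates the ban but a continuous one does (Corollary 2). If the covariates reveal group identity, finite garblings suffice (Proposition 1).

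Finally, we show that the gap between finite and continuous garblings survives, in quantitative form, when safety is required only approximately. A garbling with $k$ messages that beats the accuracy of all finite safe garblings by a fixed margin must widen some agent's gap by an amount of order at least $1/k$. For binary types this rate is attained (Theorem 3).

### 1.1 Related Literature

We use the model and the dominance order of Liang, Lu and Mu (2022), later revised as Liang, Lu, Mu and Okumura (2024). Their results on excluding covariates hold for all designers, given the loss function. Ours hold for all designers and all loss functions. Doval and Smolin (2023) characterize when some information policy Pareto dominates no disclosure. They too fix the welfare function, and finitely many signals suffice in their setting, as in Kamenica and Gentzkow (2011).

A second literature obtains guarantees for all downstream users by imposing a distributional constraint that survives post-processing. Examples are equalized odds (Hardt, Price and Srebro, 2016) and independence from group identity (Strack and Yang, 2024). Kleinberg, Mullainathan and Raghavan (2017), Pleiss et al. (2017), and Reich and Vijaykumar (2021) study when equal error rates can be combined with calibration within groups. Elzayn and Goldin (2026) relate aggregate miscalibration and imbalance through an identity that holds for all calibrated scores. We ask for a guarantee only for users who optimize, each judged by its own loss. This permits scores that violate all of these constraints.

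Chambers and Echenique (2021) and Escudé et al. (2025) ask when two populations earn the same average pay from every firm. There, each population is evaluated under its own posterior beliefs. Our agent cannot tell the groups apart except through the score, and this is what gives rise to flows.

Several of our tools are classical. Reducing smooth scoring rules to threshold problems follows Schervish (1989). The relation between divergence-free measures and curves is familiar from Smirnov (1994) and Mañé (1996). Our eigenvalue condition is in the spirit of the Hautus (1969) test for linear systems. We prove the versions that we need.

## 2 Framework

### 2.1 Setup and Notation

An individual has a covariate $X\in\mathcal X$, a type $Y\in\mathcal Y$ and a group $G\in\{r,b\}$. The sets $\mathcal X$ and $\mathcal Y$ are finite, $n=|\mathcal Y|\ge2$, and each value of each variable has positive probability. Group $g$ has population share $p_g$. Define the $n\times|\mathcal X|$ matrices

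$$P_g(y,x)=\mathbb P(Y=y,X=x\mid G=g),\qquad P=p_rP_r+p_bP_b,\qquad D=P_r-P_b .$$

Thus $P_r=P+p_bD$ and $P_b=P-p_rD$. Writing $\mathbf 1$ for a vector of ones, $\pi=P\mathbf 1$ is the prior over types and $d=D\mathbf 1$ is the difference in base rates.

A *garbling* $T$ is a random message, in a standard Borel space, whose distribution depends only on $X$. It is *finite* if it takes finitely many values. We describe it by the random vector

$$f(x)=\mathbb P(X=x\mid T)/\mathbb P(X=x).$$

This vector has mean $\mathbf 1$ and lies in the polytope $F=\{f\ge0:\mathbf 1\cdot Pf=1\}$. Conversely, any distribution $\nu$ on $F$ with mean $\mathbf 1$ comes from a garbling: given $x$, draw the message from $f(x)\,\nu(\mathrm df)$.

The posterior over types is $\mu=Pf$, which we call the *score*. The garbling is *informative* if $\mathbb P(\mu\ne\pi)>0$. Let $\delta=\mathbb E[Df\mid\mu]$. For every bounded measurable map $\xi$ from scores to $\mathbb R^n$,

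$$\mathbb E[\xi_Y(\mu)\mid G=r]-\mathbb E[\xi_Y(\mu)\mid G=b]=\mathbb E[\xi(\mu)\cdot\delta]. \tag{1}$$

We split $\delta$ into two parts,

$$\sigma=\mathbf 1\cdot\delta,\qquad \kappa=\delta-\sigma\mu .$$

The scalar $\sigma$ measures how much more often group $r$ receives the score $\mu$ than group $b$. The vector $\kappa$ is the difference between the groups' calibration errors at that score, each weighted by how often the group receives it.

### 2.2 Safe Garblings

An agent has a loss function $\ell:\{0,1\}\times\mathcal Y\to\mathbb R$. He observes only $T$ and takes an action that minimizes expected loss, randomizing uniformly when indifferent. Let $e_g(T,\ell)$ be the resulting expected loss in group $g$. The *ban* is the constant garbling, denoted $\varnothing$.

**Definition 1.** A garbling $T$ is *safe* if for every $\ell$,

$$e_g(T,\ell)\le e_g(\varnothing,\ell)\ \text{ for } g=r,b,\qquad |e_r(T,\ell)-e_b(T,\ell)|\le|e_r(\varnothing,\ell)-e_b(\varnothing,\ell)| .$$

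It *dominates the ban* if it is safe and informative.

Under a safe garbling, each agent's error pair either equals his pair under the ban or Pareto-dominates it in the sense of Liang, Lu and Mu (2022, Definition 2). If the garbling is informative, the second case occurs for some agents.

## 3 Which Garblings Are Safe

### 3.1 A Continuity Equation

**Theorem 1.** *The following are equivalent:*

*(a) $T$ is safe.*

*(b) For every $\ell$, the gain $e_g(\varnothing,\ell)-e_g(T,\ell)$ is the same for both groups.*

*(c) For every $\varphi\in C^1(\mathbb R^n)$,*

$$\mathbb E\big[\varphi(\mu)\,\sigma+\nabla\varphi(\mu)\cdot\kappa\big]=\nabla\varphi(\pi)\cdot d. \tag{2}$$

*These conditions hold if $\delta=0$ almost surely on $\{\mu\neq\pi\}$. For finite $T$, they hold only in that case.*

If $\rho$ is the distribution of the score, then (2) says that $\operatorname{div}(\kappa\rho)=\sigma\rho$ away from the prior. A group that more often receives valuable scores must give up that advantage through miscalibration, and the two effects must cancel for every way of valuing scores.

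On a finite set, the values of $\varphi$ and of $\nabla\varphi$ can be chosen independently, so no cancellation is possible. Every score other than $\pi$ must be equally common in the two groups and calibrated within each. With equal base rates, this is equalized odds: $\mu$ is independent of $G$ given $Y$.

### 3.2 Continuous Scores

The next lemma constructs safe garblings in which the two effects do cancel. The idea is to make the difference between the groups equal to a small shift of the message.

**Lemma 1.** *Given $x$, let $T$ send a message $t$ in an interval $J$ with density $q_t(x)$. With the remaining probability, if any, let it send a null message whose posterior is $\pi$. Suppose that $m_t=Pq_t$ is nonzero and locally Lipschitz, and that for some constant $\gamma$,*

$$Dq_t=\gamma\,\frac{\mathrm d m_t}{\mathrm dt}\quad\text{for almost every }t. \tag{3}$$

*Suppose also that $m_t$ has limits at the two ends of $J$, which are either equal or both multiples of $\pi$. Then $T$ is safe.*

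*Example 1 (A Biased Score).* Let $Y$ be real-valued and independent of $G$, let $X=(Y,G)$, and let $E$ be an independent standard exponential variable. Report $T=Y+p_rE$ for group $r$ and $T=Y-p_bE$ for group $b$. Then $m_t(y)$ equals $\pi(y)e^{-(t-y)/p_r}$ for $t>y$ and $\pi(y)e^{(t-y)/p_b}$ for $t<y$, and (3) holds with $\gamma=-1$. Among individuals of the same type, every member of $r$ has a higher report than every member of $b$. Nevertheless, every agent has equal errors in the two groups.

*Example 2 (An Inconclusive Test).* Let $Y\in\{0,1\}$ and $G$ be independent and uniform, and fix $\theta\in(0,1/2]$. An individual with $(Y,G)=(0,r)$ or $(1,b)$ receives $X={?}$ with probability $2\theta$. In all other cases $X=Y$. If $X$ is released, an agent who is mainly averse to false positives puts all errors on group $b$, and one who is mainly averse to false negatives puts them all on group $r$.

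Every finite safe garbling of $X$ is uninformative. Now let $E,E'$ be independent standard exponentials, put $\lambda=(1-\theta)/\theta$, and report

$$T=\begin{cases}E+E'/\lambda&\text{if }X=1,\\ \pm E'/\lambda\ \text{(with a fair random sign)}&\text{if }X={?},\\ -E-E'/\lambda&\text{if }X=0.\end{cases}$$

This garbling is safe. Its misclassification rate is $\theta/2$, the lowest attainable from $X$ itself. Appendix B verifies these claims.

## 4 When the Ban Is Dominated

### 4.1 Key Properties: Representativeness and Resonance

A *weighting* is a nonzero vector $w\in\mathbb R_+^{\mathcal X}$. Up to scale, it selects a subpopulation by including an individual with probability $w(X)$.

**Definition 2.** A weighting is *representative* if $P_rw$ and $P_bw$ are multiples of $\pi$. It is *fully representative* if in addition $P_rw=P_bw$. Let $\mathcal X_1$ be the union of the supports of the representative weightings, and $\mathcal X_0\subseteq\mathcal X_1$ the union of the supports of the fully representative ones.

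In a representative subpopulation, each group that is present has the type distribution of the whole population. A fully representative subpopulation also preserves the group shares. The sets $\mathcal X_0$ and $\mathcal X_1$ can be found by linear programming. With equal base rates, $w=\mathbf 1$ is fully representative, so $\mathcal X_0=\mathcal X_1=\mathcal X$.

**Definition 3.** A real number $\omega$ is a *resonance* of $Z\subseteq\mathcal X$ if there is a vector $v\in\mathbb C^{\mathcal X}$, supported in $Z$, such that

$$Dv=i\omega Pv\qquad\text{and}\qquad Pv\notin\mathbb C\pi .$$

Let $\Omega(Z)$ be the set of resonances of $Z$.

A resonance is an imaginary eigenvalue of the pencil $(D,P)$ whose eigenvector carries information about the type. It yields an oscillating solution $\operatorname{Re}(e^{i\omega t}v)$ of (3). The set $\Omega(Z)$ is determined by comparing the ranks of two matrices, and either it or its complement is finite (Lemma A.3).

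### 4.2 The Characterization

**Theorem 2.**

*(a) A finite garbling dominates the ban if and only if $0\in\Omega(\mathcal X_0)$. In that case three messages suffice.*

*(b) Some garbling dominates the ban if and only if $\Omega(\mathcal X_0)$ is nonempty or $\Omega(\mathcal X_1)$ is infinite.*

*In particular, with equal base rates, the ban is dominated if and only if $\mathcal X$ has a resonance.*

For sufficiency, the designer selects a representative subpopulation, gives it a message whose density oscillates at resonant frequencies, and gives everyone else a null message. Necessity is harder, because a safe garbling need not resemble a curve. We show that the pairs $(\mu,\delta)$ lie in a linear system. If that system has a free direction other than $\pi$, all large frequencies are resonances. If it does not, safety forces it to preserve a norm, and so its eigenvalues are imaginary.

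*Example 3 (Opposite Confusions).* Let $Y\in\mathbb Z_3$ and $G$ be independent and uniform. For group $g$, the covariate equals $Y$ with probability $1-\theta_g$, where $0<\theta_g<1/2$. Otherwise it equals $Y+1$ in group $r$ and $Y-1$ in group $b$. If $\theta_r=\theta_b$, a message on a circle dominates the ban, but no finite garbling does. If $\theta_r\neq\theta_b$, no garbling dominates the ban, however accurate the covariate is. See Appendix B.

For binary types, the theorem has a geometric form. Let $\ell^*$ charge $\pi(1)$ for a false positive, $\pi(0)$ for a false negative, and nothing otherwise. An agent with this loss is indifferent under the ban. Let $\mathcal E(X)$ be the set of error pairs under $\ell^*$ that are attainable by randomized decision rules based on $X$, and let $e^0$ be the pair obtained by always choosing action 0.

**Corollary 1.** *Let $\mathcal Y=\{0,1\}$. If $e^0$ is in the interior of $\mathcal E(X)$, the ban is dominated. If $\mathcal E(X)$ has a supporting line at $e^0$ that is not parallel to the 45-degree line, the ban is not dominated.*

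Thus the feasible set of one agent settles the question for all agents. The only case left to Theorem 2 is that in which $e^0$ lies inside an edge of slope one. With equal base rates, $e^0$ is the center of $\mathcal E(X)$, so the ban is dominated whenever $\mathcal E(X)$ is two-dimensional. In the example where Liang, Lu and Mu (2022, Example 9) find a ban to be optimal, this set is a line segment.

For typical populations, whose base rates differ, only the weightings matter.

**Corollary 2.** *Fix $\mathcal X$ and $\mathcal Y$. Outside a closed null set of distributions of $(X,Y,G)$:*

*(a) the ban is dominated if and only if a representative weighting exists;*

*(b) it is dominated by a finite garbling if and only if a fully representative weighting exists.*

*Whenever $|\mathcal X|\ge2n-1$, there is a nonempty open set of distributions for which the ban is dominated, but not by any finite garbling.*

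With finitely many messages, the two groups must receive informative scores equally often. A continuous score frees the designer from this constraint.

### 4.3 Access to Group Identity

Say that $X$ *reveals* $G$ if $G$ is a function of $X$. The designer can then garble the two groups differently.

**Proposition 1.** *Suppose $X$ reveals $G$.*

*(a) If the ban is dominated, it is dominated by a finite garbling.*

*(b) If base rates are equal, then for every safe garbling there is a finite safe garbling that is at least as informative about $Y$ in Blackwell's order.*

Continuous scores are therefore a substitute for group identity. In Example 2, they allow a group-blind designer to equalize errors for every agent at no cost in misclassification.

## 5 Limits on the Number of Messages

Scores used in practice have finitely many values, so we now ask how close such scores can come to being safe. Measure accuracy by the reduction in Brier loss, $I(T)=\mathbb E\|\mu-\pi\|^2$. Measure the violation of safety by

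$$W(T)=\sup_\ell\ \Big(|e_r(T,\ell)-e_b(T,\ell)|-|e_r(\varnothing,\ell)-e_b(\varnothing,\ell)|\Big),$$

where $\ell$ ranges over losses with $|\ell(0,y)-\ell(1,y)|\le1$ for all $y$. A garbling is safe exactly when $W(T)=0$ (Lemma A.1 and Theorem 1).

Let $I_{\rm fin}\le I_*$ be the suprema of $I$ over finite safe garblings and over all safe garblings. Let $W_k(\alpha)$ be the infimum of $W(T)$ over garblings with at most $k$ messages and $I(T)\ge\alpha$, where $\inf\emptyset=\infty$.

**Theorem 3.** *Fix the population and a target $\alpha>0$. There are constants $c,C>0$ such that:*

*(a) if $\alpha<I_{\rm fin}$, then $W_k(\alpha)=0$ for all large $k$;*

*(b) if $\alpha>I_{\rm fin}$, then $W_k(\alpha)\ge c/k$ for all $k$;*

*(c) if $\alpha>I_*$, then $W_k(\alpha)\ge c$ for all $k$;*

*(d) if $n=2$ and $\alpha<I_*$, then $W_k(\alpha)\le C/k$ for all large $k$.*

For binary types, the least violation is thus zero below $I_{\rm fin}$, of exact order $1/k$ between $I_{\rm fin}$ and $I_*$, and bounded away from zero above $I_*$. In Example 2, $I_{\rm fin}=0$, and $I_*$ approaches the value of perfect information as $\theta\to0$.

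## 6 Extensions

**More actions.** The proof of Theorem 1 shows that (2) gives equal, nonnegative gains for any finite action set. A garbling that is safe for binary decisions is therefore safe for all finite decision problems, and Theorem 2 applies unchanged.

**Other agent weights.** If agents minimize $\alpha_re_r+\alpha_be_b$ for known positive weights, all results apply after replacing $p_g$ by $\alpha_g/(\alpha_r+\alpha_b)$.

**Fewer loss functions.** When base rates differ, the step from safety to equal gains uses losses that are measured relative to the outcome under the ban. If the designer can rule out some losses, our constructions remain safe, but the conditions of Theorem 2 need not be necessary.

**Open questions.** We have not found a formula for $I_*$, or the rate of $W_k$ for more than two types. With more than two groups, Theorem 1 applies to each pair, but the necessity argument for Theorem 2 relies on there being a single difference matrix $D$. We have also assumed that the agent has no information besides $T$.

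## A Proofs

Let $H(z)$ equal $1$, $\tfrac12$ or $0$ according as $z$ is positive, zero or negative. For a loss $\ell$, put $u(y)=\ell(0,y)-\ell(1,y)$. The agent chooses action 1 with probability $H(u\cdot\mu)$. By (1), the gain of group $r$ minus the gain of group $b$ is

$$\Gamma(u)=u\cdot S(u),\qquad\text{where}\quad S(u)=\mathbb E[H(u\cdot\mu)\,\delta]-H(u\cdot\pi)\,d .$$

Note that $\mathbb E\delta=d$, $\mathbf 1\cdot d=0$ and $\|\delta\|_1\le1/p_r+1/p_b$. Throughout, $A$ denotes the event $\{\mu\ne\pi\}$.

### A.1 Proof of Theorem 1

**Lemma A.1.** $W(T)=\sup_{\|u\|_\infty\le1}|\Gamma(u)|$.

*Proof.* The signed gap $e_r-e_b$ under $T$ equals the signed gap under the ban minus $\Gamma(u)$. This gives one inequality. For the other, given $u$, take $\ell(a,y)=(H(u\cdot\pi)-a)\,u(y)$. Under the ban every type has expected loss zero, so the gap widens by exactly $|\Gamma(u)|$. ∎

*(a) implies (b).* Safety gives $W(T)\le0$. By Lemma A.1 and positive homogeneity, $\Gamma\equiv0$.

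*(b) implies (c).* We use only that $\Gamma=0$ almost everywhere. Identity (2) is linear in $\varphi$ and holds for affine $\varphi$. Let $\varphi(m)=\psi(h\cdot m)$ with $\psi$ a polynomial, and take $R>\|h\|_\infty$. On $[-R,R]$, the function $\psi(z)$ is an affine function plus $\int_{-R}^R(z-c)_+\psi''(c)\,\mathrm dc$. Moreover,

$$(h\cdot\mu-c)_+\,\sigma+H(h\cdot\mu-c)\,h\cdot\kappa=H\big((h-c\mathbf 1)\cdot\mu\big)\,(h-c\mathbf 1)\cdot\delta .$$

By Fubini's theorem, the left side of (2) minus the right side equals $\int_{-R}^R\Gamma(h-c\mathbf 1)\psi''(c)\,\mathrm dc$. This vanishes for almost every $h$. Both sides of (2) are continuous in $h$, so (2) holds for every $h$. The functions $(h\cdot m)^j$ span the polynomials, which are $C^1$-dense on compact sets. This proves (c).

*(c) implies (a).* We allow any finite action set $\mathcal A$. Write $\ell_a=\ell(a,\cdot)$, let $\bar\ell(m)$ be the average of $\ell_a$ over the actions that are optimal at $m$, and put

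$$\varphi_\varepsilon(m)=-\varepsilon\log\sum_a e^{-\ell_a\cdot m/\varepsilon}.$$

As $\varepsilon\to0$, $\nabla\varphi_\varepsilon\to\bar\ell$ pointwise and boundedly. Also $|\varphi_\varepsilon(m)-m\cdot\nabla\varphi_\varepsilon(m)|\le\varepsilon\log|\mathcal A|$. Passing to the limit in (2) gives $\mathbb E[\bar\ell(\mu)\cdot\delta]=\bar\ell(\pi)\cdot d$. By (1), the signed gap is the same under $T$ as under the ban, so the two gains are equal. Their population average is the agent's value of information, which is nonnegative. Hence $T$ is safe.

*The last two claims.* If $\delta=0$ on $A$, then $\mathbb E[\delta;A^c]=d$, and (2) follows. Conversely, let $T$ be finite and safe, and let $\mu'\ne\pi$ be a score of positive probability. Choose $\varphi$ to vanish near $\pi$ and near all other scores, with arbitrary value and gradient at $\mu'$. Then (2) gives $\sigma=0$ and $\kappa=0$ at $\mu'$, so $\delta=0$ there. ∎

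We record a consequence for later use.

**Lemma A.2.** *If $\delta=0$ almost surely on $A$, then some finite safe garbling is at least as informative about $Y$ as $T$.*

*Proof.* Replace $f$ by $\mathbb E[f\mid\mu]$, which changes neither $\mu$ nor $\delta$. On $A^c$ this vector is constant. On $A$ it lies in the polytope $F\cap\ker D$. Using a triangulation, replace it on $A$ by a random vertex of that polytope with conditional mean $f$. The result is a finite garbling whose score is a mean-preserving spread of $\mu$. All of its messages have $Df=0$, except possibly one with posterior $\pi$. It is safe by Theorem 1. ∎

### A.2 Proof of Lemma 1

For $\varphi\in C^1(\mathbb R^n)$, define $V(m)=(\mathbf 1\cdot m)\,\varphi\big(m/(\mathbf 1\cdot m)\big)$ on $\mathbb R^n_+$, with $V(0)=0$. The gradient of $V$ is constant along rays, and

$$\nabla V(\mu)\cdot\delta=\varphi(\mu)\sigma+\nabla\varphi(\mu)\cdot\kappa .$$

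So (2) can be written as

$$\mathbb E[\nabla V(\mu)\cdot Df]=\nabla V(\pi)\cdot d. \tag{A.1}$$

Let $m_-$ and $m_+$ be the limits of $m_t$ at the left and right ends of $J$. By (3), the messages in $J$ contribute to the left side of (A.1) the amount

$$\int_J\nabla V(m_t)\cdot Dq_t\,\mathrm dt=\gamma\,[V(m_+)-V(m_-)]=\gamma\,\nabla V(\pi)\cdot(m_+-m_-)=\nabla V(\pi)\cdot\int_JDq_t\,\mathrm dt .$$

The middle equality is trivial if $m_+=m_-$. Otherwise it follows from Euler's identity $V(c\pi)=\nabla V(\pi)\cdot c\pi$. The null message contributes $\nabla V(\pi)\cdot(d-\int_JDq_t\,\mathrm dt)$. The two contributions add up to $\nabla V(\pi)\cdot d$. ∎

### A.3 Proof of Theorem 2

Let $\Pi=\mathrm{Id}-\pi\mathbf 1^{\top}$. Its kernel consists of the multiples of $\pi$, and its range is $\mathbf 1^\perp$.

**Lemma A.3.** *Either $\Omega(Z)$ or its complement in $\mathbb R$ is finite.*

*Proof.* Keep only the columns in $Z$. Then $\omega\in\Omega(Z)$ exactly when appending the rows of $\Pi P$ to $D-i\omega P$ raises its rank. The minors of both matrices are polynomials in $\omega$, so both ranks are constant outside a finite set. ∎

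Sums of representative weightings are representative, and the same holds for fully representative ones. Hence each of $\mathcal X_0$ and $\mathcal X_1$, if nonempty, is the support of a single weighting $w$ of the corresponding kind. We scale it so that

$$Pw=\pi,\qquad Dw=\tau\pi ,$$

where $\tau$ is real, and $\tau=0$ in the fully representative case.

**Part (a).** Suppose a finite $T$ dominates the ban. By Theorem 1, $\delta=0$ on $A$. Then $w=\mathbb E[f\mid A]$ satisfies $Pw=\pi$ and $Dw=0$, so it is fully representative. For a score $\mu'\ne\pi$ of positive probability, $v=\mathbb E[f\mid\mu=\mu']$ is supported in the support of $w$, and has $Dv=0$ and $Pv=\mu'$. Hence $0\in\Omega(\mathcal X_0)$.

Conversely, let $v$ witness $0\in\Omega(\mathcal X_0)$. Taking its real or imaginary part, we may assume that $v$ is real. Let $w$ be fully representative with support $\mathcal X_0$. For small $\varepsilon,\eta>0$, send three messages with probability vectors $\eta(w+\varepsilon v)$, $\eta(w-\varepsilon v)$ and $\mathbf 1-2\eta w$. The first two lie in $\ker D$ and have posteriors different from $\pi$. The third has posterior $\pi$. This garbling dominates the ban by Theorem 1.

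**Part (b), sufficiency.** Let $\omega\in\Omega(\mathcal X_0)$ have witness $v$. By part (a), we may assume $\omega\ne0$. Take $w$ fully representative with support $\mathcal X_0$, let $J$ be one period of $e^{i\omega t}$, and set

$$q_t=\eta\big(w+\varepsilon\operatorname{Re}(e^{i\omega t}v)\big).$$

For small $\varepsilon$ and $\eta$, the vector $q_t$ is positive on $\mathcal X_0$ and zero elsewhere, and $\int_Jq_t\,\mathrm dt\le\mathbf 1$. This integral is a multiple of $w$, so the null message has posterior $\pi$. Equation (3) holds with $\gamma=1$, and $m_t$ is periodic. The garbling is safe by Lemma 1. It is informative because $\Pi Pv\ne0$.

Now suppose that $\Omega(\mathcal X_1)$ is infinite. By Lemma A.3 it contains distinct positive integers $\omega_0,\dots,\omega_n$, with witnesses $v_0,\dots,v_n$. Choose real numbers $c_j$, not all zero, such that $\sum_jc_j\operatorname{Re}Pv_j=0$. Let $J$ be the period of $e^{it}$ that starts at $0$. Take $w$ representative with support $\mathcal X_1$, and set

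$$q_t=\eta\Big(e^{\tau t}w+\varepsilon\sum_jc_j\operatorname{Re}(e^{i\omega_jt}v_j)\Big).$$

As before, for small $\varepsilon$ and $\eta$ this defines a garbling whose null message has posterior $\pi$, and (3) holds with $\gamma=1$. By the choice of the $c_j$, the vector $m_t$ is a multiple of $\pi$ at both ends of $J$. The garbling is safe by Lemma 1. It is informative because $\Pi m_t$ is a nonzero trigonometric polynomial.

**Part (b), necessity.** Let $T$ dominate the ban. Replace $f$ by $\mathbb E[f\mid\mu]$, so that $(\mu,\delta)=(Pf,Df)$.

*Step 1: a representative weighting.* Apply (2) to $\varphi(m)=\varepsilon\psi((m-\pi)/\varepsilon)$, where $\psi$ is $C^1$ with compact support and $\nabla\psi(0)$ is arbitrary. Letting $\varepsilon\to0$, bounded convergence gives $\mathbb E[\kappa;A^c]=d$. Put $s=\mathbb E[\sigma;A^c]$. Then

$$\mathbb E[\delta;A^c]=d+s\pi,\qquad \mathbb E[\delta;A]=-s\pi. \tag{A.2}$$

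So $w=\mathbb E[f\mid A]$ satisfies $Pw=\pi$ and $Dw=-s\pi/\mathbb P(A)$. It is representative, and it is fully representative if $s=0$. Let $Z\subseteq\mathcal X_1$ be its support. Almost surely on $A$, the vector $f$ is supported in $Z$.

*Step 2: a linear system.* Let $M$ be the smallest linear subspace that contains $\mu$ almost surely on $A$. Then $\pi=\mathbb E[\mu\mid A]\in M$, and $M\ne\mathbb R\pi$.

For $h\perp M$, apply (2) to $\varphi(m)=(h\cdot m)\chi(m)$, where $\chi$ is any $C^1$ function with $\chi(\pi)=0$. This gives $\mathbb E[\chi(\mu)\,h\cdot\delta]=0$. Since $\delta$ is a function of $\mu$, it follows that $\delta\in M$ almost surely on $A$.

The subspace

$$L=\{(Pv,Dv):v\in\mathbb R^Z\}\cap(M\times M)$$

therefore contains $(\mu,\delta)$ almost surely on $A$. By the minimality of $M$, its first projection is all of $M$. Choose a linear map $K:M\to M$ whose graph lies in $L$, and let $B=\{z:(0,z)\in L\}$. Then

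$$L=\{(m,Km+z):m\in M,\ z\in B\}.$$

Using the subscript $\mathbb C$ for complexification, we conclude:

$$\text{if } m\in M_{\mathbb C}\setminus\mathbb C\pi\ \text{ and }\ i\omega m-Km\in B_{\mathbb C},\ \text{ then }\ \omega\in\Omega(Z). \tag{A.3}$$

*Step 3: the case $B\not\subseteq\mathbb R\pi$.* Take $z\in B\setminus\mathbb R\pi$, and for large $\omega$ let $m_\omega=(i\omega-K)^{-1}z$. Since $i\omega m_\omega\to z$ as $\omega\to\infty$, we have $m_\omega\notin\mathbb C\pi$ for all large $\omega$. By (A.3), $\Omega(\mathcal X_1)\supseteq\Omega(Z)$ is infinite, as required. From now on, assume $B\subseteq\mathbb R\pi$.

*Step 4: the weighting is fully representative.* Since $(\pi,Dw)\in L$ and $Dw\in\mathbb R\pi$, we have $K\pi\in\mathbb R\pi$. So on $A$ we can write $\delta=K(\mu-\pi)+\beta\pi$ for a bounded random scalar $\beta$. Then

$$\kappa=K(\mu-\pi)-\big(\mathbf 1\cdot K(\mu-\pi)\big)\mu-\beta(\mu-\pi),$$

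and so $\|\kappa\|\le C\|\mu-\pi\|$ on $A$ for some constant $C$.

Apply (2) to $\varphi(m)=\psi((m-\pi)/\varepsilon)$, where $\psi$ is $C^1$, has compact support, and equals 1 near 0. By the bound on $\kappa$, the term $\nabla\varphi(\mu)\cdot\kappa$ is bounded uniformly in $\varepsilon$. It also tends to zero pointwise. In the limit we obtain $s=0$, so $Z\subseteq\mathcal X_0$.

Now (A.2) and $\Gamma\equiv0$ give $\mathbb E[H(u\cdot\mu)\,u\cdot\delta;A]=0$ and $\mathbb E[u\cdot\delta;A]=0$. Since $\operatorname{sgn}=2H-1$,

$$\mathbb E[\operatorname{sgn}(u\cdot\mu)\;u\cdot\delta;\,A]=0\qquad\text{for all }u\in\mathbb R^n. \tag{A.4}$$

*Step 5: an invariant norm.* The space $B$ is either $\{0\}$ or $\mathbb R\pi$, so $K$ maps $B$ into itself and induces a map $\bar K$ on $M/B$. Using bars for classes modulo $B$, we have $\bar\delta=\bar K\bar\mu$ on $A$. For a linear functional $u$ on $M/B$, define

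$$N(u)=\mathbb E\big[\,|u(\bar\mu)|\,;A\big].$$

By the minimality of $M$, this is a norm. Let $u_t=u\circ e^{t\bar K}$. For each realization in $A$, the function $t\mapsto|u_t(\bar\mu)|$ is locally Lipschitz, with derivative $\operatorname{sgn}(u_t(\bar\mu))\,u_t(\bar\delta)$ for almost every $t$. Each $u_t$ is represented by a vector in $\mathbb R^n$, so (A.4) and Fubini's theorem show that $N(u_t)$ is constant in $t$.

Hence $\{e^{t\bar K}:t\in\mathbb R\}$ is bounded. By the Jordan form, $\bar K$ is diagonalizable over $\mathbb C$ and its eigenvalues lie on the imaginary axis. Lift a basis of eigenvectors to $M_{\mathbb C}$. The lifts and $B$ together span $M_{\mathbb C}\ne\mathbb C\pi$, so some lift lies outside $\mathbb C\pi$. By (A.3), $\Omega(\mathcal X_0)\supseteq\Omega(Z)$ is nonempty. ∎

### A.4 Proof of Corollary 1

The loss $\ell^*$ has $u=(-\pi(1),\pi(0))$, so $u\cdot m=0$ exactly when $m$ is a multiple of $\pi$. Put $z_x=\big(u\cdot P_r(\cdot,x),\,u\cdot P_b(\cdot,x)\big)$. Then

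$$\mathcal E(X)=e^0-\Big\{\sum_xq(x)z_x:q\in[0,1]^{\mathcal X}\Big\},$$

and a weighting $w$ is representative exactly when $\sum_xw(x)z_x=0$.

Suppose $e^0$ is interior. Then the $z_x$ positively span $\mathbb R^2$. So there is a strictly positive representative $w$, and the rows $u^\top P$ and $u^\top D$ are linearly independent. Suppose that some $\omega\ne0$ is not a resonance of $\mathcal X_1=\mathcal X$. Then $u^\top P$ vanishes on the kernel of $D-i\omega P$, so

$$u^\top P=h^\top(D-i\omega P)\quad\text{for some }h\in\mathbb C^2 .$$

Applying both sides to $w$ gives $0=(\tau-i\omega)\,h^\top\pi$, so $h=\beta u$ for some $\beta\in\mathbb C$. Then $(1+i\omega\beta)u^\top P=\beta u^\top D$, which contradicts independence. Thus every $\omega\neq0$ is a resonance, and the ban is dominated by Theorem 2.

Suppose instead that there is a supporting line at $e^0$ with normal $(\beta_r,\beta_b)$, where $\beta_r+\beta_b\ne0$. The numbers $(\beta_r,\beta_b)\cdot z_x$ all have the same weak sign, so they vanish for $x\in\mathcal X_1$. If $v$ is supported in $\mathcal X_1$ and $Dv=i\omega Pv$, then

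$$0=\beta_r\,u^\top P_rv+\beta_b\,u^\top P_bv=\big[\beta_r+\beta_b+i\omega(\beta_rp_b-\beta_bp_r)\big]\,u^\top Pv .$$

The bracket is nonzero, so $Pv\in\mathbb C\pi$. Thus $\Omega(\mathcal X_1)$ and its subset $\Omega(\mathcal X_0)$ are empty, and the ban is not dominated. ∎

### A.5 Proof of Corollary 2

Define

$$a_x=\big(\Pi P_r(\cdot,x),\,\Pi P_b(\cdot,x)\big)\in\mathbf 1^\perp\times\mathbf 1^\perp,\qquad \hat a_x=\big(a_x,\ \mathbf 1\cdot D(\cdot,x)\big).$$

These vectors lie in spaces of dimension $2n-2$ and $2n-1$. A weighting is representative exactly when $\sum_xw(x)a_x=0$, and fully representative exactly when $\sum_xw(x)\hat a_x=0$. Call a distribution *regular* if every family of at most $2n-2$ of the $a_x$, and every family of at most $2n-1$ of the $\hat a_x$, is linearly independent.

*Regularity is generic.* Let $p_r=p_b=\frac12$ and let $\pi$ be uniform. Take small vectors $(\alpha_x,\beta_x,\gamma_x)\in\mathbf 1^\perp\times\mathbf 1^\perp\times\mathbb R$ whose sum has the form $(z,-z,0)$. Then

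$$P_r(\cdot,x)=\alpha_x+\Big(\frac1{|\mathcal X|}+\frac{\gamma_x}2\Big)\pi,\qquad P_b(\cdot,x)=\beta_x+\Big(\frac1{|\mathcal X|}-\frac{\gamma_x}2\Big)\pi \tag{A.5}$$

defines a distribution with prior $\pi$ and $\hat a_x=(\alpha_x,\beta_x,\gamma_x)$.

Any one of the independence requirements can be met in this way. Choose the vectors in question to be independent with sum $(z,-z,0)\neq0$, taking $\gamma_x=0$ if the requirement concerns the $a_x$, and set the other vectors to zero. The corresponding Gram determinant is therefore a nonzero rational function of the distribution. So the distributions that are not regular form a closed null set.

*Parts (a) and (b).* Necessity follows from Theorem 2. For sufficiency, let the distribution be regular.

Suppose a representative $w$ exists, and fix $\omega\neq0$. Regularity gives $|\mathcal X_1|\ge2n-1$, so the space $U=\{v\in\mathbb C^{\mathcal X_1}:\sum_xv(x)a_x=0\}$ has dimension $|\mathcal X_1|-2n+2$. The solutions of $Dv=i\omega Pv$ in $\mathbb C^{\mathcal X_1}$ form a space of dimension at least $|\mathcal X_1|-n$. Those with $Pv\in\mathbb C\pi$ form a subspace of $U$. It is a proper subspace, because $w\in U$ is not a solution. Its dimension is thus at most $|\mathcal X_1|-2n+1<|\mathcal X_1|-n$. So every $\omega\ne0$ belongs to $\Omega(\mathcal X_1)$.

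Suppose a fully representative weighting exists. Then $|\mathcal X_0|\ge2n$. The vectors $v\in\mathbb C^{\mathcal X_0}$ with $Dv=0$ and $Pv\in\mathbb C\pi$ are those with $\sum_xv(x)\hat a_x=0$. They form a space of dimension $|\mathcal X_0|-2n+1<|\mathcal X_0|-n$. So $0\in\Omega(\mathcal X_0)$. In both cases Theorem 2 applies.

*The open set.* Since $|\mathcal X|\ge2n-1$, we can choose vectors $a_x$ that positively span their space and have sum $(z,-z)\ne0$. Let $h$ be a linear functional with $h(z,-z)=1$, and put $\gamma_x=1/|\mathcal X|-h(a_x)$. Then $\sum_x\gamma_x=0$. Scale the vectors $(a_x,\gamma_x)$ down and apply (A.5).

In the resulting distribution, the $a_x$ positively span, so a representative weighting exists. The $\hat a_x$ lie in an open half-space, so no fully representative weighting exists. Both properties persist in a neighborhood. The regular distributions in that neighborhood form the required set. ∎

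### A.6 Proof of Proposition 1

(a) By Theorem 2 there is some $\omega\in\Omega(\mathcal X_1)$, with a witness $v$. Write $v=v_r+v_b$, where $v_g$ is supported on the covariate values that belong to group $g$. Then

$$P_rv_r=(1+i\omega p_b)Pv,\qquad P_bv_b=(1-i\omega p_r)Pv .$$

Both vectors are nonzero, so $\mathcal X_1$ contains covariate values from both groups. Rescaling the two parts of a representative weighting with support $\mathcal X_1$ makes it fully representative. Hence $\mathcal X_0=\mathcal X_1$. The vector

$$v'=\frac{v_r}{1+i\omega p_b}+\frac{v_b}{1-i\omega p_r}$$

satisfies $P_rv'=P_bv'=Pv$. So $0\in\Omega(\mathcal X_0)$, and Theorem 2(a) applies.

(b) Let $T$ be safe, let $\varphi$ be convex and $C^1$, and define $V$ as in Section A.2. Then $V$ is convex. Since $P_rf=\mu+p_bDf$, identity (A.1) with $d=0$ gives

$$\mathbb E\,V(P_rf)\ \ge\ \mathbb E\,V(\mu)+p_b\,\mathbb E[\nabla V(\mu)\cdot Df]=\mathbb E\,\varphi(\mu).$$

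The same argument applies to $P_bf=\mu-p_rDf$. The quantity $\mathbb E\,V(P_gf)$ is the expectation, within group $g$, of $\varphi$ at the within-group posterior. Both groups have prior $\pi$. By Blackwell's (1953) theorem, convex order of posteriors under a common prior is equivalent to garbling. So for each $g$ there is a garbling $T_g$ of $T$ such that $(T_g,Y)$ has, within group $g$, the distribution that $(\mu,Y)$ has in the population.

Apply $T_g$ to the members of group $g$. This is a garbling of $X$, because $X$ reveals $G$. It has the same score distribution as $T$, and it has $\delta=0$. Lemma A.2 completes the proof. ∎

### A.7 Proof of Theorem 3

Part (a) follows from the definition of $I_{\rm fin}$.

For parts (b) and (c), consider garblings $T_j$ with $I(T_j)\ge\alpha$. Since $F$ is compact, along a subsequence the distributions of the vectors $f_j$ converge weakly to that of a garbling $T$ with $I(T)\ge\alpha$. By Fubini's theorem, $\mathbb P(u\cdot\mu=0)=0$ under $T$ for almost every $u$. For such $u$ we have $S_j(u)\to S(u)$, and the functions $S_j$ are uniformly bounded.

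*Part (c).* If the conclusion fails, we can choose the sequence so that $W(T_j)\to0$. By Lemma A.1, $\Gamma=0$ almost everywhere. As shown in Section A.1, this implies that $T$ is safe. Hence $\alpha\le I_*$.

*Part (b).* If the conclusion fails, we can choose $T_j$ with at most $k_j$ messages and $k_jW(T_j)\to0$. Fix a type $y$ and a segment of the cube $[-1,1]^n$ parallel to the $y$-axis. Apart from finitely many points, the segment consists of at most $k_j+2$ intervals on which $S_j$ is constant. On each of them, $\Gamma_j$ is affine with slope $S_{j,y}$, and is bounded in absolute value by $W(T_j)$. Therefore

$$\int_{-1}^1|S_{j,y}(u)|\,\mathrm du_y\le2(k_j+2)\,W(T_j)\longrightarrow0 .$$

It follows that $S=0$ almost everywhere on the cube, and by scale invariance almost everywhere on $\mathbb R^n$.

Now $S(u)=\int H(u\cdot m)\,\Lambda(\mathrm dm)$, where $\Lambda$ is the vector measure

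$$\Lambda(Q)=\mathbb E[\delta;\mu\in Q]-d\,1_{\{\pi\in Q\}} .$$

Taking $u=h-c\mathbf 1$, we find that for almost every $h$, $\Lambda\{m:h\cdot m>c\}=0$ for almost every $c$. For these $h$, the image of $\Lambda$ under $m\mapsto h\cdot m$ is zero. So the Fourier transform of $\Lambda$ vanishes almost everywhere, and $\Lambda=0$. Thus $\delta=0$ on $A$. By Lemma A.2 and Jensen's inequality, $\alpha\le I_{\rm fin}$.

*Part (d).* Take a safe $T$ with $I(T)>\alpha$, and an integer $j\ge1$. Mark the points $0,1/j,\dots,1$, together with the quantiles of $\mu(1)$ of orders $1/j,\dots,(j-1)/j$. The marked points and the open intervals between them form fewer than $4j$ cells. Each open cell has length at most $1/j$ and probability at most $1/j$.

Let $T'$ report the cell that contains $\mu(1)$. Its posterior lies in that same cell, so $I(T')\ge I(T)-2/j^2$, which is at least $\alpha$ for large $j$. Each agent uses a threshold in $\mu(1)$, so his action changes on at most one open cell. Since $\Gamma\equiv0$ for $T$, Lemma A.1 gives

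$$W(T')\le\frac1j\Big(\frac1{p_r}+\frac1{p_b}\Big).$$

Taking $j=\lfloor k/4\rfloor$ completes the proof. ∎

## B Details of the Examples

**Example 2.** For any $q\in\mathbb R^{\mathcal X}$,

$$Dq=\theta\,\big(q(?)-q(0),\ q(1)-q(?)\big).$$

The kernel of $D$ consists of the constant vectors, so $0$ is not a resonance. By Theorem 2(a), every finite safe garbling is uninformative.

For the continuous score, the density of $T$ given $Y=y$ is $M_y(t)=(1-\theta)q_t(y)+\theta q_t(?)$. Since $1-\theta=\theta\lambda$ and $\theta(1+\lambda)=1$, the characteristic function of $M_1$ is

$$\frac{\theta\lambda^2}{(\lambda-is)(1-is)}+\frac{\theta\lambda^2}{\lambda^2+s^2}=\frac{\lambda^2}{\lambda^2+s^2}\cdot\frac1{1-is}.$$

So $M_1$ is the convolution of the density $t\mapsto q_t(?)$ with the standard exponential density. It is therefore positive and satisfies

$$M_1'(t)=q_t(?)-M_1(t)=(1-\theta)\big(q_t(?)-q_t(1)\big).$$

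By symmetry, $M_0'(t)=(1-\theta)(q_t(0)-q_t(?))$. Since $m_t=\frac12(M_0(t),M_1(t))$, equation (3) holds with $\gamma=-2/\lambda$. Also $m_t\to0$ as $t\to\pm\infty$. By Lemma 1, $T$ is safe.

The sign of $T$ classifies every conclusive case correctly, and half of the inconclusive ones. Its misclassification rate is $\theta/2$. No rule based on $X$ does better, because the two types are equally likely given $X={?}$.

**Example 3.** Since $p_r=p_b$, the equation $Dv=i\omega Pv$ is equivalent to $P_rv=zP_bv$ with $z=(1+i\omega/2)/(1-i\omega/2)$. As $\omega$ ranges over $\mathbb R$, $z$ ranges over the unit circle without $-1$, and $\omega=0$ corresponds to $z=1$.

Both matrices are diagonal in the Fourier basis of $\mathbb Z_3$. The constant mode is mapped to a multiple of $\pi$. On the mode $v(x)=\zeta^x$, where $\zeta$ is a primitive cube root of unity, the ratio of the two eigenvalues is

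$$z=\frac{1-\theta_r+\theta_r\zeta}{1-\theta_b+\theta_b\bar\zeta},\qquad |z|^2=\frac{1-3\theta_r+3\theta_r^2}{1-3\theta_b+3\theta_b^2}.$$

For $\theta_r,\theta_b\in(0,1/2)$, this ratio has modulus one exactly when $\theta_r=\theta_b$, and then $z\ne\pm1$. Base rates are equal, so the claims follow from Theorem 2.
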